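# Rank Governs Regret: Learning with Costly Features in Adversarial Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that pays for features must learn both what to observe and how to act on it. Published regret bounds for this problem grow with the number of partial observations, because a reward collected under one observation set appears unusable for another. We show that rewards can be shared without bias, even when an adaptive adversary chooses the states, rewards and costs. This follows from a general theorem on multi-stage decisions with bandit feedback. If the expected losses of the outcomes of a round lie in a known subspace of dimension $k$, then regret $\tilde O(\sqrt{k(S+1)T})$ is attainable with high probability against every policy sequence with $S$ switches. The number of outcomes enters only logarithmically. For costly features we prove a matching lower bound for every downward-closed family of observation sets. The minimax regret is $\tilde\Theta(\sqrt{Ad(S+1)T})$, where $A$ is the number of actions and $d$ is an explicit dimension of the family. When all sets are allowed, $d$ is the number of full states, so the rate is the same as with free features. The general theorem also shows that bandit regret in a known extensive-form game is controlled by the rank of its payoff matrix.

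## I. Introduction

Many decisions begin with the purchase of information. A physician orders tests before choosing a treatment, and a lender requests reports before making an offer. Ghoorchian, Kortukov, and Maghsudi [1] study this situation as a contextual bandit whose rewards and observation costs change over time. Their regret bound grows as $T^{2/3}$ and depends on the number $\Psi_{tot}$ of partial state vectors. With $D$ binary features, $\Psi_{tot}=3^D$, although there are only $2^D$ states.

The dependence on $\Psi_{tot}$ comes from an obstacle noted in both [1] and [2]. The action depends on the features that were seen, so reusing its reward for a coarser observation creates bias. Each partial state is therefore learned separately. The obstacle becomes more serious when the population also changes. The meaning of a partial observation then varies with time, and there is no fixed state distribution with which to correct the bias.

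In this paper, we determine the minimax regret, up to logarithmic factors, without any stationarity assumption. The contributions are as follows.

1. **A rank theorem.** We consider bandit problems in which the expected losses of the outcomes lie in a known $k$-dimensional space, while the probabilities of the outcomes are unknown and adversarial. We give an algorithm with regret $\tilde O(\sqrt{k(S+1)T})$ against comparators that switch $S$ times (Theorems 1 and 2).
2. **The minimax regret with costly features.** For every downward-closed family of observation sets and all alphabet sizes, we prove matching upper and lower bounds (Theorems 3 and 4). They cover simultaneous and sequential observation.
3. **Structured problems.** The authors of [1] ask how restrictions on observations or rewards reduce the regret. Theorems 3 and 4 answer the first question in the adversarial model, and Corollary 1 gives conditions for regret polynomial in $D$. Corollary 2 treats games.

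Table I compares the bounds.

**Table I.** Regret with $D$ binary features and unrestricted simultaneous observation, omitting logarithms and polynomial factors in $D$.

| Method | Environment | Regret |
|---|---|---|
| Sim-OOS [2] | stationary | $\sqrt{(A3^D+6^D)T}$ |
| NCC-UCRL2 [1] | $S\ge1$ changes, fixed state law | $\sqrt{A3^D}\,S^{1/3}T^{2/3}+\sqrt{6^DT}$ |
| Linear bandit over policies [8] | adversarial, $S=0$ | $\sqrt{A4^DT}$ |
| Game-tree methods [5], [6] | adversarial, $S=0$ | $\sqrt{A3^DT}$ |
| This paper (optimal) | adversarial, any $S$ | $\sqrt{A2^D(S+1)T}$ |

### A. Related Works

Atan and van der Schaar [2] introduced contextual bandits with costly observations in a stationary environment. They treat simultaneous and sequential observation under a cardinality budget. Reference [1] adds random costs and change points. Online probing [3] allows an adversary but assumes that the learner can obtain the label, and hence the losses of other predictions.

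Our general problem includes extensive-form games with trajectory feedback [4]–[6]. The optimal regret there is of order $\sqrt{KT}$ up to logarithmic and depth factors, where $K$ counts the player's action sequences. Switching regret in that setting is studied in [7]. These methods do not use linear dependence among the sequences. Linear bandit methods do use it, and give regret $O(\sqrt{kT\log|\Pi|})$ for a policy class $\Pi$, or $\tilde O(k\sqrt T)$ [8]. Since $|\Pi|$ can be exponential in $K$, the first bound can be large. The second cannot be improved when only the scalar loss is observed [9]. We obtain $\sqrt{kT}$ by using the outcome together with the loss. Adversarial linear contextual bandits [10], [11] also share data across contexts, but they rely on a fixed context distribution.

Several of our ingredients have precedents. Log-determinant regularizers appear in linear bandits [11], [14], and weighted entropies appear in [5], [6]. Our regression weights are a constrained form of $\ell_1$ Lewis weights [15], which Lee and Sidford [16] use to construct barriers. Monotone learning rates whose negative regret terms pay for concentration are used in [17], and our exponential moment argument is close to [18]. Dyadic intervals are standard in tracking [19]. The lower bound uses a variant of the van Trees inequality [20]. An adversary that withdraws what the agent has learned appears in [13]. The new step in the upper bound is to choose the policy and the regression weights in one saddle-point problem, with the same weights serving as inverse learning rates.

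Section II states the problem and Section III gives the algorithm. Section IV presents the regret bounds, Section V gives applications, and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. Problem Formulation

There are $A\ge2$ actions and $D$ features. Feature $i$ takes values in a finite set $\mathcal X_i$ with $|\mathcal X_i|\ge2$, and a *state* is a vector $\phi\in\mathcal X=\prod_i\mathcal X_i$. The admissible observation sets form a nonempty family $\mathcal F$ that is closed under taking subsets. A *partial state* $\psi$ assigns values to the features in a set $\mathscr D(\psi)\in\mathcal F$. We write $\phi\sim\psi$ if $\phi$ agrees with these values. The set of partial states is $\Psi$, and $\Psi_{tot}=|\Psi|$. Define

$$
m=\max_{I\in\mathcal F}|I|,\qquad d_I=\prod_{i\in I}(|\mathcal X_i|-1),\qquad d=\sum_{I\in\mathcal F}d_I . \tag{1}
$$

Then $2^m\le|\mathcal F|\le d\le\Psi_{tot}\le 2^md\le d^2$. If every set is admissible, then $d=|\mathcal X|$.

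At time $t\in[T]$, with $T\ge2$, the environment chooses a joint law for the state $\phi_t$, the rewards $r_t\in[0,1]^A$, and the costs $c_t\in[0,1]^D$. It may use the entire past and private randomness, and it may choose a point mass. The agent observes a partial state $\psi_t$ with $\phi_t\sim\psi_t$ and takes an action $a_t$. It then receives and observes the *gain*

$$
g_t=r_t(a_t)-\sum_{i\in\mathscr D(\psi_t)}c_t[i].
$$

In the *simultaneous* model of [1], a policy consists of a set $I\in\mathcal F$ and a map from the observed values to actions. In the *sequential* model, a policy is a decision tree that queries features one at a time, stays within $\mathcal F$, and has an action at each leaf. Let $\Pi$ be either class. Let $\rho_t^\pi$ be the expected gain of $\pi$ under the law chosen at time $t$. For $0\le S<T$, the regret is

$$
\mathcal R_T(S)=\max_{\pi_1,\dots,\pi_T}\sum_{t=1}^T\big(\rho_t^{\pi_t}-g_t\big), \tag{2}
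$$

where the maximum is over sequences in $\Pi$ with at most $S$ switches. In the model of [1] with $\Upsilon_T$ change points, $\mathcal R_T(\Upsilon_T)$ equals the regret defined there, up to a martingale with bounded increments.

We solve this problem through a more general one, which we call the *Linear Outcome (LO) bandit*. The agent knows three objects:

- a finite set $\mathcal Z$ of $K$ *outcomes*;
- a compact convex set $\mathcal W\subseteq[0,1]^{\mathcal Z}$ of *plans*, such that for each $z$ some plan has $w(z)=1$;
- a subspace $\mathcal L\subseteq\mathbb R^{\mathcal Z}$ of dimension $k\ge1$, called the *rank*.

At time $t$, the environment uses the past to choose $\ell_t\in\mathcal L$. For every plan $w$, it also chooses a law of $(z_t,y_t)\in\mathcal Z\times[0,1]$ that satisfies

$$
\mathbb E\big[y_t\,\mathbb 1\{z_t=z\}\big]=w(z)\,\ell_t(z)\qquad\text{for all }z. \tag{3}
$$

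The agent selects a plan, observes $(z_t,y_t)$, and suffers the loss $y_t$. Nothing else is assumed about the law of $z_t$. By (3), $\ell_t\ge0$ and $\langle w,\ell_t\rangle\le1$ for all $w\in\mathcal W$. The regret is

$$
\mathrm{Reg}_T(S)=\sum_t y_t-\min_{u_1,\dots,u_T}\sum_t\langle u_t,\ell_t\rangle,
$$

where the minimum is over sequences in $\mathcal W$ with at most $S$ switches.

For costly features, an outcome is a pair $(\psi,a)$. The number $w(\psi,a)$ is the probability that the chosen policy has a leaf $\psi$ with action $a$. Appendix A shows that the rank is at most $(A+2m)d$.

## III. Decision-Making Strategy

Choose a $K\times k$ matrix whose columns form a basis of $\mathcal L$, and denote its rows by $v_z\in\mathbb R^k$. For positive vectors $w$ and $s$, define the positive definite matrix

$$
M(w,s)=\sum_{z}\frac{w(z)}{s(z)}\,v_zv_z^\top .
$$

Suppose that the agent plays $w$. By (3), the quantity $y_t\,v_z^\top M(w,s)^{-1}v_{z_t}/s(z_t)$ is an unbiased estimate of $\ell_t(z)$ for *every* choice of the *scales* $s$. It remains to control the variance. The usual regression weights would require the unknown outcome probabilities. We instead let the scales maximize the same objective that the plan minimizes.

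To track a changing comparator, the algorithm takes $H\le T$ partitions of $[T]$ into intervals. Let $\mathcal J$ be their disjoint union. Each $J\in\mathcal J$ has a parameter $\varepsilon_J\in[1/T,1]$. For a fixed comparator, the single interval $[T]$ suffices. Given $\delta\in(0,1)$, set

$$
\omega=\frac1{KT^2},\qquad \bar s=\frac{16T}{\omega},\qquad \kappa=4\log\frac{6}{\omega^2\delta},\qquad \Lambda=67\kappa\log(2T).
$$

Let $\mathbf W$ be the set of collections $\mathbf w=(w_J)_{J\in\mathcal J}$ for which there are numbers $p_J\ge0$ with

$$
w_J\in p_J\mathcal W\ \text{ for all }J,\qquad \sum_{J\ni t}p_J=1\ \text{ for all }t. \tag{4}
$$

Let $\mathbf W_\omega$ be the subset on which all coordinates are at least $\omega$. For cumulative loss estimates $L_{t-1,J}\in\mathbb R^{\mathcal Z}$, define

$$
F_t(\mathbf w,\mathbf s)=\sum_{J\in\mathcal J}\Big[\langle w_J,L_{t-1,J}\rangle+\sum_z s_J(z)w_J(z)\big(\log w_J(z)-\kappa\big)-\frac{32\kappa}{\varepsilon_J}\log\det M(w_J,s_J)\Big]. \tag{5}
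$$

---

**Algorithm 1: Lewis-FTRL**

**Input:** Intervals $\mathcal J$, parameters $(\varepsilon_J)$, confidence $\delta$.

**Initialize:** $L_{0,J}=0$ and $s_{0,J}(z)=\omega$ for all $J,z$.

For $t=1,\dots,T$:

1. Compute a saddle point $(\mathbf w_t,\mathbf s_t)$ of $F_t$, minimizing over $\mathbf w\in\mathbf W_\omega$ and maximizing over the box $\mathbf s_{t-1}\le\mathbf s\le\bar s$. Let $(p_{t,J})$ satisfy (4) for $\mathbf w_t$.
2. Draw $J_t$ from the intervals containing $t$, with probabilities $p_{t,J}$. Write $w=w_{t,J_t}$ and $s=s_{t,J_t}$.
3. Play $w/p_{t,J_t}$ and observe $(z_t,y_t)$.
4. Set $\xi_{t,J}=0$ for $J\ne J_t$, and compute
$$
x(z)=\frac{v_z^\top M(w,s)^{-1}v_{z_t}}{s(z)s(z_t)},\qquad
\xi_{t,J_t}(z)=(1+\varepsilon_{J_t})\,y_t\Big(x(z)+\frac{1-\sum_{z'}w(z')s(z')x(z')}{\langle w,s\rangle}\Big).
$$
5. Update $L_{t,J}(z)=L_{t-1,J}(z)+s_{t,J}(z)\log\big(1+\xi_{t,J}(z)\big)$ for all $J,z$.

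---

The last term in Step 4 has mean zero. It makes the estimated loss of $w$ exactly proportional to the realized loss. Lemma 2 shows that the saddle point exists, and Lemma 5 shows that Step 5 is well defined. For costly features, Step 1 is a convex–concave program of size polynomial in $A$, $d$ and $T$ (see Appendix A). The analysis assumes that it is solved exactly.

## IV. Theoretical Analysis

We begin with a fixed comparator. Throughout, $\Lambda=O(\log T\cdot\log(KT/\delta))$.

**Theorem 1.** *Run Lewis-FTRL on an LO bandit with $\mathcal J=\{[T]\}$ and parameter $\varepsilon\in[1/T,1]$. With probability at least $1-\delta$,*

$$
\sum_{t=1}^Ty_t\le(1+\varepsilon)\min_{u\in\mathcal W}\sum_{t=1}^T\langle u,\ell_t\rangle+\frac{k\Lambda}{\varepsilon}.
$$

*The choice $\varepsilon=\min\{1,\sqrt{k\Lambda/T}\}$ gives $\mathrm{Reg}_T(0)\le2\sqrt{k\Lambda T}$.*

*Proof.* See Appendix D.1. ∎

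The key fact is that optimality in $\mathbf s$ forces $v_z^\top M^{-1}v_z\le\varepsilon s(z)^2/16$ for every outcome. This bounds the second-order term of the regret whichever outcome occurs, so the law of the outcomes plays no role. Next, we allow the comparator to change.

**Theorem 2.** *Let $b=\min\{T,\lceil\sqrt{k\Lambda T/(S+1)}\,\rceil\}$ and $H=1+\lfloor\log_2(T/b)\rfloor$. For $j=0,\dots,H-1$, partition $[T]$ into consecutive intervals of length $2^jb$, the last possibly shorter, and give them $\varepsilon_J=2^{-j}$. With probability at least $1-\delta$, Lewis-FTRL satisfies*

$$
\mathrm{Reg}_T(S)\le6\log_2(2T)\sqrt{k\Lambda(S+1)T}.
$$

*Proof.* See Appendix D.2. ∎

The tuning uses $S$, as does the tuned window in [1]. Knowledge of the number of changes can often be avoided in piecewise stationary problems [12]. Against an adaptive adversary, no algorithm is optimal for all $S$ at once, even without features [13].

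We now return to costly features.

**Theorem 3.** *For every family $\mathcal F$, in both the simultaneous and the sequential model, Lewis-FTRL satisfies*

$$
\mathcal R_T(S)\le6(m+1)\log_2(2T)\sqrt{(A+2m)\,d\,\Lambda\,(S+1)T}
$$

*with probability at least $1-\delta$. Here $\Lambda$ is computed with $K=A\Psi_{tot}\le Ad^2$.*

*Proof.* See Appendix D.3. ∎

**Theorem 4.** *Fix any family $\mathcal F$, and let $T\ge1000Ad^3(S+1)$. There is an adaptive environment with uniformly distributed states and zero costs in which every agent has*

$$
\mathbb E\,\mathcal R_T(S)\ge\tfrac1{15}\sqrt{A\,d\,(S+1)T}.
$$

*This holds even if the agent observes sequentially and the comparator observes simultaneously.*

*Proof.* See Appendix D.4. ∎

Take $\delta=1/T$ and recall that $m\le\log_2d$. For the horizons of Theorem 4, the two bounds give the minimax expected regret

$$
\tilde\Theta\Bigg(\sqrt{A\,(S+1)\,T\sum_{I\in\mathcal F}\prod_{i\in I}(|\mathcal X_i|-1)}\Bigg), \tag{6}
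$$

where the hidden factors are polylogarithmic in $A$, $d$ and $T$. This has three consequences.

- Without restrictions on observation, the rate is $\sqrt{A|\mathcal X|(S+1)T}$, as with free features.
- Sequential and simultaneous observation have the same rate, although the sequential policy class is richer.
- With binary features and a budget of $m$ observations, $d=\sum_{j\le m}\binom Dj$. A budget of $\lceil D/2\rceil$ therefore leaves the rate at $\sqrt{A2^D(S+1)T}$, even though each policy distinguishes only $2^{\lceil D/2\rceil}$ cases.

## V. Applications

Theorem 2 applies whenever one can bound the dimension of the loss vectors. In this section, $\tilde O$ hides only powers of $\log(T/\delta)$.

**Structured rewards.** Suppose that the population consists of a few known groups whose proportions change arbitrarily.

**Corollary 1.** *Assume that, at every time, the state law is a mixture of $n$ known distributions. Assume also that $(a,\phi)\mapsto\mathbb E[r_t(a)\mid\phi_t=\phi]$ lies in a known linear space of dimension $e$, and that $\mathbb E[c_t\mid\phi_t]$ does not depend on $\phi_t$. Then, with probability at least $1-\delta$,*

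$$
\mathcal R_T(S)=\tilde O\Big((m+1)\sqrt{n(e+D+1)(S+1)T\log(A\Psi_{tot})}\Big).
$$

*Proof.* Let $P_1,\dots,P_n$ be the distributions. The loss vector (8) in Appendix A lies in the span of two kinds of functions of $(\psi,a)$. The first kind is $\sum_{\phi\sim\psi}P_j(\phi)G(a,\phi)$, where $G$ is the constant $1$ or a reward basis function. The second is $\mathbb 1\{i\in\mathscr D(\psi)\}\sum_{\phi\sim\psi}P_j(\phi)$. Hence $k\le n(e+1+D)$, and Theorem 2 applies. ∎

For binary features, $\log\Psi_{tot}\le D\log3$, so this regret bound is polynomial in $D$. The computation still scales with $\Psi_{tot}$.

**Games.** Consider a known two-player extensive-form game with perfect recall and losses in $[0,1]$. The agent sees only its own information sets and its final loss. Let $C\ne0$ be its sequence-form loss matrix [21], with one row for each of its $K$ sequences.

**Corollary 2.** *Against any adaptive opponent, the $S$-switch regret is $\tilde O\big(\sqrt{\operatorname{rank}(C)\,(S+1)T\log(2K)}\big)$ with probability at least $1-\delta$.*

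*Proof.* Let $\mathcal W$ be the set of the agent's realization plans, and let $z_t$ be its sequence at the end of the play. If the opponent uses the realization plan $q_t$, then (3) holds with $\ell_t=Cq_t$. Apply Theorem 2 to the column space of $C$. ∎

The rank is at most the number of the *opponent's* sequences, however large the agent's tree is. For example, suppose that an adversary secretly selects one of $n$ known partially observable decision processes in each episode. Let each have $N$ steps, $B$ observations and $A$ actions. The regret against the best history-dependent policy is then $\tilde O(\sqrt{nNT\log(AB)})$.

## VI. Conclusion

We showed that rank controls adversarial bandit regret in multi-stage decision problems, and we used this to determine the minimax regret with costly features up to logarithmic factors. The number of partial states affects the regret only through its logarithm. Three questions remain open here. The logarithmic factors are not optimized. For restricted families, the lower bound uses an adaptive environment and a horizon polynomial in $d$, so oblivious environments or short horizons may allow smaller regret. Finally, a practical implementation needs a cheaper way to compute the saddle point.

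## VII. Appendix

### A. Reduction to the LO Bandit

For each feature $i$, fix functions $e_{i,0}\equiv1,e_{i,1},\dots,e_{i,|\mathcal X_i|-1}$ that are orthonormal under the uniform law on $\mathcal X_i$. For a multi-index $\alpha$, let $\chi_\alpha(\phi)=\prod_ie_{i,\alpha_i}(\phi[i])$ and $U(\alpha)=\{i:\alpha_i\neq0\}$. The set $\mathcal B=\{\alpha:U(\alpha)\in\mathcal F\}$ has $d$ elements.

Let $\chi_\alpha(\psi)$ be the average of $\chi_\alpha(\phi)$ over $\phi\sim\psi$. It is zero unless $U(\alpha)\subseteq\mathscr D(\psi)$, in which case $\chi_\alpha$ is constant on these states. Since $\sum_je_{i,j}(x)e_{i,j}(x')=|\mathcal X_i|\mathbb 1\{x=x'\}$, we have

$$
\mathbb 1\{\phi\sim\psi\}=P_0(\psi)\sum_{\alpha\in\mathcal B}\chi_\alpha(\psi)\chi_\alpha(\phi),\qquad
\sum_{\alpha:\,U(\alpha)=U}\chi_\alpha(\psi)^2=d_U\,\mathbb 1\{U\subseteq\mathscr D(\psi)\}, \tag{7}
$$

where $P_0(\psi)=\prod_{i\in\mathscr D(\psi)}|\mathcal X_i|^{-1}$. In the same way, $\sum_{\alpha\in\mathcal B}\chi_\alpha(\phi)^2=d$ for every state $\phi$.

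**Lemma 1.** *In either observation model, the costly-feature problem is an LO bandit with $K=A\Psi_{tot}$ and $k\le(A+2m)d$. Moreover, $\mathcal R_T(S)\le(m+1)\mathrm{Reg}_T(S)$.*

*Proof.* Let $\mathcal Z=\Psi\times[A]$. Put $w^\pi(\psi,a)=1$ if $\pi$ has a leaf $\psi$ with action $a$, and put $w^\pi(\psi,a)=0$ otherwise. Let $\mathcal W$ be the convex hull of these vectors. Every outcome is a leaf of some policy. To play $w$, draw a policy $\pi$ with $\mathbb Ew^\pi=w$. Set $z_t=(\psi_t,a_t)$ and $y_t=(1-g_t)/(m+1)\in[0,1]$.

A policy $\pi$ ends at $(\psi,a)$ exactly when $w^\pi(\psi,a)=1$ and $\phi_t\sim\psi$. Therefore (3) holds with

$$
\ell_t(\psi,a)=\frac1{m+1}\,\mathbb E\Big[\mathbb 1\{\phi_t\sim\psi\}\Big(1-r_t(a)+\sum_{i\in\mathscr D(\psi)}c_t[i]\Big)\Big], \tag{8}
$$

where the expectation is under the law chosen at time $t$. We have $\langle w^\pi,\ell_t\rangle=(1-\rho_t^\pi)/(m+1)$, which gives the regret inequality.

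By (7), $\ell_t$ lies in the span of the functions

$$
P_0(\psi)\chi_\alpha(\psi)\mathbb 1\{a=a'\}\qquad\text{and}\qquad P_0(\psi)\chi_\alpha(\psi)\mathbb 1\{i\in\mathscr D(\psi)\}.
$$

There are $Ad$ functions of the first kind. A function of the second kind vanishes unless $I=U(\alpha)\cup\{i\}$ belongs to $\mathcal F$. Given $I$ and $i\in I$, there are $d_I+d_{I\setminus\{i\}}\le2d_I$ choices of $\alpha$. Thus at most $2md$ of these functions are nonzero. ∎

The set $\mathcal W$ has a linear description of polynomial size. In the simultaneous model, it is given by $w\ge0$ and $\sum_aw(\psi,a)=\mu(\mathscr D(\psi))$ for some distribution $\mu$ on $\mathcal F$. In the sequential model, add a variable $f(\psi,i)\ge0$ for each admissible next query and require

$$
\sum_aw(\psi,a)+\sum_if(\psi,i)=\mathbb 1\{\mathscr D(\psi)=\emptyset\}+\sum_{i\in\mathscr D(\psi)}f(\psi_{-i},i),
$$

where $\psi_{-i}$ omits feature $i$. Every tree satisfies these equations. Conversely, given a nonnegative solution, choose a query or an action independently at each $\psi$, with probability proportional to its variable. By induction on $|\mathscr D(\psi)|$, the right side is the probability that $\psi$ is a node of the resulting tree. Hence this random tree has mean plan $w$.

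### B. Notations

We write $\eta_J=\varepsilon_J/16$, $\beta_J=2\kappa/\eta_J$, and $V_t=F_t(\mathbf w_t,\mathbf s_t)$. The symbol $\mathbb E_t$ denotes expectation given the past and the environment's choice at time $t$. For collections, $\langle\mathbf w,\mathbf s\rangle=\sum_J\langle w_J,s_J\rangle$.

There are at most $HTK\le1/\omega$ pairs $(J,z)$. On $\mathbf W_\omega$, we have $-\kappa\le\log w_J(z)\le0$.

Averaging one plan with $w(z)=1$ for each $z$ gives a plan whose coordinates are at least $1/K$. Use this plan on every interval, with $p_J=1/H$. The result is a point $\mathbf w^\circ\in\mathbf W$ whose coordinates are at least $T\omega$.

### C. Auxiliary Results

**Lemma 2.** *The function $F_t$ is convex in $\mathbf w$ and concave in $\mathbf s$. The saddle point in Algorithm 1 exists.*

*Proof.* The matrix $M$ is linear in $w$, and both $-\log\det$ and $w\log w$ are convex. By the Cauchy–Binet formula, $\det M(w,s)$ is a nonnegative combination of products $\prod_{z\in Z}s(z)^{-1}$ with $|Z|=k$. Each product is log-convex in $s$, and sums of log-convex functions are log-convex. Thus $-\log\det M$ is concave in $s$. Both feasible sets are nonempty, compact and convex, so the minimax theorem applies. ∎

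The next lemma is a small-ball version of the van Trees inequality [20].

**Lemma 3.** *Let $(\theta,h)$ have density $q$, where $\theta$ is a real vector and $h$ takes finitely many values. Assume that $q$ is continuously differentiable and compactly supported in $\theta$. Let $Y=\langle c,\theta\rangle-G(h)$, and let $\gamma$ satisfy $\langle c,\gamma\rangle>0$. Define $\mathrm{FI}(\gamma)=\mathbb E[(\partial_\gamma\log q)^2]$. Then, for all $u>0$,*

$$
\langle c,\gamma\rangle\,\mathbb P[|Y|<u]\le u\sqrt{\mathrm{FI}(\gamma)}.
$$

*Proof.* Let $\tilde Y$ be $Y$ clipped to $[-u,u]$. Almost everywhere, $\partial_\gamma\tilde Y=\langle c,\gamma\rangle\mathbb 1\{|Y|<u\}$. By integration by parts, the left side equals $-\mathbb E[\tilde Y\,\partial_\gamma\log q]$. Apply the Cauchy–Schwarz inequality. ∎

### D. Main Results

We first establish four lemmas about the algorithm.

**Lemma 4.** *Fix $t$ and $J$, and write $w=w_{t,J}$, $s=s_{t,J}$, and $M=M(w,s)$. Then*

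$$
v_z^\top M^{-1}v_z\le\eta_Js(z)^2\quad\text{for all }z,\qquad\text{and}\qquad\langle w,s\rangle\ge1/\eta_J .
$$

*Proof.* If $s(z)<\bar s$, increasing $s(z)$ is feasible. The corresponding derivative of $F_t$ is therefore nonpositive:

$$
w(z)\big(\log w(z)-\kappa\big)+\beta_J\,w(z)\,\frac{v_z^\top M^{-1}v_z}{s(z)^2}\le0 .
$$

Hence $v_z^\top M^{-1}v_z/s(z)^2\le2\kappa/\beta_J=\eta_J$.

If $s(z)=\bar s$, use $M\succeq\frac{w(z)}{s(z)}v_zv_z^\top$. It gives $v_z^\top M^{-1}v_z/s(z)^2\le1/(\omega\bar s)=1/(16T)\le\eta_J$.

Finally, $1\le k=\sum_z\frac{w(z)}{s(z)}v_z^\top M^{-1}v_z\le\eta_J\langle w,s\rangle$. ∎

**Lemma 5.** *For all $t$, $J$ and $z$,*

$$
\mathbb E_t\big[s_{t,J}(z)\xi_{t,J}(z)\big]=(1+\varepsilon_J)\,\ell_t(z)\,\mathbb 1\{t\in J\}. \tag{9}
$$

*For $J=J_t$, let $y'=(1+\varepsilon_J)y_t$ and drop the indices $t,J$. Then*

$$
\sum_zw(z)s(z)\xi(z)=y',\qquad\sum_zw(z)s(z)\xi(z)^2\le2\eta\,y'^2,\qquad\max_z|\xi(z)|\le\tfrac38. \tag{10}
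$$

*Proof.* If $t\notin J$, both sides of (9) vanish. Let $t\in J$, and write $\ell_t(z)=v_z^\top\vartheta$. Steps 2 and 3, together with (3), give

$$
\mathbb E_t\big[y_t\mathbb 1\{J_t=J,\ z_t=z\}\big]=w(z)\ell_t(z).
$$

It follows that $\mathbb E_t[\mathbb 1\{J_t=J\}\,y_tv_{z_t}/s(z_t)]=M\vartheta$. Consequently,

$$
\mathbb E_t\big[\mathbb 1\{J_t=J\}\,y_t\,s(z)x(z)\big]=\ell_t(z).
$$

Also, $\mathbb E_t[\mathbb 1\{J_t=J\}y_t]=\langle w,\ell_t\rangle$. The last term in Step 4 thus has mean zero, which proves (9).

For (10), Lemma 4 and the Cauchy–Schwarz inequality give $|x(z)|\le\eta$. The definition of $M$ gives

$$
\sum_zw(z)s(z)x(z)^2=\frac{v_{z_t}^\top M^{-1}v_{z_t}}{s(z_t)^2}\le\eta .
$$

Let $N=\langle w,s\rangle\ge1/\eta$ and $\bar x=\sum_zw(z)s(z)x(z)/N$. Then $\xi=y'(x-\bar x+1/N)$, which proves the first identity. The second sum in (10) equals

$$
y'^2\Big(\sum_zw(z)s(z)(x(z)-\bar x)^2+\frac1N\Big)\le2\eta\,y'^2 .
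$$

Finally, $|\xi(z)|\le3\eta y'\le3/8$, because $\eta\le1/16$ and $y'\le2$. ∎

**Lemma 6.** *With probability at least $1-\delta$, for all $J$ and $z$,*

$$
L_{T,J}(z)\le(1+\varepsilon_J)\sum_{t\in J}\ell_t(z)+\frac\kappa2\,s_{T,J}(z).
$$

*Proof.* Fix $J$ and $z$ and drop them from the notation. For a fixed $\sigma>0$, define

$$
Q_t=\exp\Big(\frac1\sigma\sum_{\tau\le t}\mathbb 1\{s_\tau\le\sigma\}\big(s_\tau\log(1+\xi_\tau)-\mathbb E_\tau[s_\tau\xi_\tau]\big)\Big).
$$

The scale $s_\tau$ is determined by the past. If $s_\tau\le\sigma$, concavity gives $(1+\xi_\tau)^{s_\tau/\sigma}\le1+s_\tau\xi_\tau/\sigma$. Together with $1+u\le e^u$, this shows that $Q_t$ is a supermartingale with $Q_0=1$. By Markov's inequality,

$$
\mathbb P[\log Q_T>\kappa/4]\le e^{-\kappa/4}=\omega^2\delta/6 .
$$

Take $\sigma=2^j\omega$ for $0\le j\le\lceil\log_2(\bar s/\omega)\rceil$. Since $\bar s/\omega\le16/\omega^3$, there are at most $6+3\log_2(1/\omega)\le6/\omega$ such values. Apply a union bound over these values and all pairs $(J,z)$.

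On the resulting event, choose a grid value $\sigma\in[s_T,2s_T]$. The scales are nondecreasing, so every indicator in $Q_T$ equals one. The claim follows from (9) and $\sigma\kappa/4\le\kappa s_T/2$. ∎

**Lemma 7.** *With probability at least $1-\delta$, the following holds for every partition $\mathcal P$ of $[T]$ into members of $\mathcal J$ and all plans $(u^*_J)_{J\in\mathcal P}$:*

$$
\sum_{t=1}^Ty_t\le\sum_{J\in\mathcal P}(1+\varepsilon_J)\sum_{t\in J}\langle u^*_J,\ell_t\rangle+k\Lambda\sum_{J\in\mathcal J}\frac1{\varepsilon_J}. \tag{11}
$$

*Proof.* **Step 1: the saddle value grows by at least the loss.** The point $\mathbf w_t$ minimizes the convex function $F_t(\cdot,\mathbf s_t)$ over $\mathbf W_\omega$. For any $\mathbf w\in\mathbf W_\omega$, the difference $F_t(\mathbf w,\mathbf s_t)-V_t$ is therefore at least the Bregman divergence of this function. Dropping the nonnegative divergence of the log-determinant terms gives

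$$
F_{t+1}(\mathbf w,\mathbf s_t)-V_t\ge\sum_{J,z}s_{t,J}(z)\Big[w_J(z)\log\frac{w_J(z)(1+\xi_{t,J}(z))}{w_{t,J}(z)}-w_J(z)+w_{t,J}(z)\Big].
$$

The minimum of each bracket over $w_J(z)>0$ is $w_{t,J}(z)\,\xi/(1+\xi)$, where $\xi=\xi_{t,J}(z)$. For $\xi\ge-1/2$, we have $\xi/(1+\xi)\ge\xi-2\xi^2$. Write $\varepsilon=\varepsilon_{J_t}$. By (10),

$$
F_{t+1}(\mathbf w,\mathbf s_t)-V_t\ge(1+\varepsilon)y_t-\frac\varepsilon4(1+\varepsilon)^2y_t^2\ge y_t. \tag{12}
$$

The point $\mathbf s_t$ is feasible at time $t+1$. Hence $V_{t+1}\ge F_{t+1}(\mathbf w_{t+1},\mathbf s_t)\ge V_t+y_t$. Sum this over $t<T$ and use (12) once more at $t=T$. We obtain

$$
\sum_{t=1}^Ty_t\le F_{T+1}(\mathbf u,\mathbf s_T)-V_1\qquad\text{for all }\mathbf u\in\mathbf W_\omega. \tag{13}
$$

**Step 2: the final value.** Define the linear function

$$
\mathrm{Loss}(\mathbf w)=\sum_J(1+\varepsilon_J)\sum_{t\in J}\langle w_J,\ell_t\rangle .
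$$

It takes values in $[0,2T]$ on $\mathbf W$. Extend the given plans by zero outside $\mathcal P$ to obtain $\mathbf u^*\in\mathbf W$, and put

$$
\mathbf u=\Big(1-\frac2T\Big)\mathbf u^*+\frac1T\mathbf w^\circ+\frac1T\mathbf w_1 .
$$

Then $\mathbf u\in\mathbf W_\omega$, $\mathbf w_1\le T\mathbf u$, and $\mathrm{Loss}(\mathbf u)\le\mathrm{Loss}(\mathbf u^*)+4$. Define

$$
\Gamma=\frac\kappa2\langle\mathbf u,\mathbf s_T\rangle+\sum_J\beta_J\log\det M(u_J,s_{T,J}).
$$

The entropy terms of $F_{T+1}(\mathbf u,\mathbf s_T)$ sum to at most $-\kappa\langle\mathbf u,\mathbf s_T\rangle$. On the event of Lemma 6, it follows that

$$
F_{T+1}(\mathbf u,\mathbf s_T)\le\mathrm{Loss}(\mathbf u^*)+4-\Gamma. \tag{14}
$$

**Step 3: the initial value.** Let $\mathbf s'=\max\{\omega,\mathbf s_T/(4T)\}$ coordinatewise. This point is feasible at time $1$. Since $\mathbf w_1\le T\mathbf u$, and there are at most $1/\omega$ coordinates,

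$$
\langle\mathbf w_1,\mathbf s'\rangle\le1+\tfrac14\langle\mathbf u,\mathbf s_T\rangle,\qquad M(w_{1,J},s'_J)\preceq4T^2M(u_J,s_{T,J}).
$$

The entropy terms of $F_1(\mathbf w_1,\mathbf s')$ sum to at least $-2\kappa\langle\mathbf w_1,\mathbf s'\rangle$. Therefore

$$
V_1\ge F_1(\mathbf w_1,\mathbf s')\ge-\Gamma-2\kappa-2k\log(2T)\sum_J\beta_J. \tag{15}
$$

Substitute (14) and (15) into (13). The term $\Gamma$ cancels, leaving

$$
\sum_ty_t\le\mathrm{Loss}(\mathbf u^*)+4+2\kappa+64\kappa k\log(2T)\sum_J\varepsilon_J^{-1}.
$$

Since $4+2\kappa\le3\kappa$ and $k\log(2T)\sum_J\varepsilon_J^{-1}\ge1$, this proves (11). ∎

#### 1) Proof of Theorem 1

The first claim is Lemma 7 with one interval. The comparator's total loss is at most $T$, which gives the second claim when $k\Lambda\le T$. Otherwise, $\mathrm{Reg}_T(0)\le T\le\sqrt{k\Lambda T}$. ∎

#### 2) Proof of Theorem 2

Let $b_0=\sqrt{k\Lambda T/(S+1)}\ge1$. If $b_0>T$, the claimed bound exceeds $T$. We may thus assume that $b=\lceil b_0\rceil\in[b_0,2b_0]$.

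Level $j$ has at most $2T/(2^jb)$ intervals. Hence $\sum_J\varepsilon_J^{-1}\le2HT/b$. Every interval satisfies $\varepsilon_J\ge1/T$ and $\varepsilon_J|J|\le b$.

Fix a comparator with at most $S$ switches. Start from level $H-1$, which has at most two intervals. Whenever the comparator is not constant on an interval of level $j\ge1$, replace that interval by its at most two subintervals of level $j-1$. At each level, the comparator is nonconstant on at most $S$ intervals. The resulting partition $\mathcal P$ therefore has at most $2+S(H-1)$ members. The comparator is constant on all of them, except for at most $S$ intervals of length at most $b$.

Let $u_J^*$ be the comparator's plan at the start of $J$. Lemma 7 gives

$$
\mathrm{Reg}_T(S)\le Sb+\big(2+S(H-1)\big)b+\frac{2Hk\Lambda T}{b}
\le2H\Big((S+1)b+\frac{k\Lambda T}b\Big)\le6H\sqrt{k\Lambda(S+1)T}.
$$

Finally, $H\le\log_2(2T)$. ∎

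#### 3) Proof of Theorem 3

Apply Theorem 2 to the LO bandit of Lemma 1. ∎

#### 4) Proof of Theorem 4

We first take $S=0$.

**Step 1: the environment.** For $a\in\{2,\dots,A\}$ and $\alpha\in\mathcal B$, draw $\theta_{a,\alpha}$ independently with density $8d\cos^2(4\pi du)$ on $|u|\le1/(8d)$. This density has Fisher information $\iota_0=64\pi^2d^2$.

Let $h_t$ record the agent's queries, answers, actions and rewards through time $t$. Define recursively $\bar\theta_t=\mathbb E[\theta\mid h_{t-1}]$, and put

$$
f_t(1,\phi)=0,\qquad f_t(a,\phi)=\sum_{\alpha\in\mathcal B}(\theta_{a,\alpha}-\bar\theta_{t,a,\alpha})\chi_\alpha(\phi)\quad(a\ge2).
$$

Each coefficient has magnitude at most $1/(4d)$. By the Cauchy–Schwarz inequality, $\sum_\alpha|\chi_\alpha(\phi)|\le d$. Hence $|f_t|\le1/4$. The states are independent and uniform, the costs are zero, and $r_t(a)$ is Bernoulli with mean $\frac12+f_t(a,\phi_t)$.

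Let $f_t(a,\psi)$ be the same expression with $\chi_\alpha(\psi)$ in place of $\chi_\alpha(\phi)$. The unobserved features remain uniform after any sequence of queries. Consequently,

$$
\mathbb P[h_T\mid\theta]=c(h_T)\prod_{t=1}^T\Big(\frac12+(2g_t-1)f_t(a_t,\psi_t)\Big), \tag{16}
$$

where $c(h_T)$ does not depend on $\theta$. The same factorization holds for shorter histories. Thus $\bar\theta_t$ is a function of $h_{t-1}$ that does not depend on the agent's algorithm.

Given $h_{t-1}$, the pair $(\psi_t,a_t)$ is independent of $\theta$, and $f_t$ has conditional mean zero. Therefore $\mathbb Eg_t=1/2$ for every agent.

**Step 2: a poorly explored observation set.** Let $\mu(I)=\sum_t\mathbb P[\mathscr D(\psi_t)=I]$, so that $\sum_I\mu(I)=T$. With $\lambda=16/(3(A-1))$, define for sets in $\mathcal F$

$$
\iota_U=\iota_0+\lambda\sum_{I\supseteq U}\mu(I),\qquad\Sigma(I)=\sum_{U\subseteq I}\frac{d_U}{\iota_U},\qquad\nu(I)=\iota_0+\lambda\mu(I).
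$$

Since $\sum_{I\supseteq U}\nu(I)\ge\iota_U$, we have $\sum_I\nu(I)\Sigma(I)\ge\sum_Ud_U=d$. The assumption on $T$ gives

$$
\sum_I\nu(I)\le64\pi^2d^3+\lambda T\le\frac{6T}{A-1}.
$$

Hence some $I^*\in\mathcal F$ satisfies

$$
\Sigma:=\Sigma(I^*)\ge\frac{(A-1)d}{6T}. \tag{17}
$$

**Step 3: the comparator.** For each $\psi$ with domain $I^*$, let $Y_{\psi,a}=\frac1T\sum_tf_t(a,\psi)$. Then $Y_{\psi,1}=0$ and $\mathbb EY_{\psi,a}=0$. Consider the policy that observes $I^*$ and takes an action maximizing $Y_{\psi,a}$. Write $\operatorname{avg}$ for the uniform average over these $\psi$ and over $a\ge2$. Since $\mathbb Eg_t=1/2$,

$$
\mathbb E\,\mathcal R_T(0)\ge T\operatorname{avg}\mathbb E\max\{0,Y_{\psi,a}\}=\frac T2\operatorname{avg}\mathbb E|Y_{\psi,a}|. \tag{18}
$$

**Step 4: anti-concentration.** For $a\ge2$, the variable $Y_{\psi,a}$ equals $\sum_\alpha\theta_{a,\alpha}\chi_\alpha(\psi)$ minus a function of $h_T$. Define a direction $\gamma^{\psi,a}$ whose $(a,\alpha)$ coordinate is $\chi_\alpha(\psi)/\iota_{U(\alpha)}$, and whose coordinates for other actions are zero. By (7), the derivative of $Y_{\psi,a}$ in this direction, with $h_T$ fixed, equals $\Sigma$.

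By (16), the score of the joint density of $(\theta,h_T)$ is the prior score plus $T$ Bernoulli scores. The score at time $t$ has mean zero given $(\theta,h_{t-1},\psi_t,a_t)$, so these terms are orthogonal. Each Bernoulli variance is at least $3/16$. Therefore

$$
\mathrm{FI}(\gamma^{\psi,a})\le\iota_0\sum_\alpha\frac{\chi_\alpha(\psi)^2}{\iota_{U(\alpha)}^2}
+\frac{16}3\sum_t\mathbb E\Big[\mathbb 1\{a_t=a\}\Big(\sum_\alpha\frac{\chi_\alpha(\psi)\chi_\alpha(\psi_t)}{\iota_{U(\alpha)}}\Big)^2\Big].
$$

Under the average over $\psi$, the functions $\chi_\alpha(\psi)$ with $U(\alpha)\subseteq I^*$ are orthonormal, and the others vanish. The average of $\mathbb 1\{a_t=a\}$ over $a\ge2$ is at most $1/(A-1)$. Using (7) again,

$$
\operatorname{avg}\mathrm{FI}(\gamma^{\psi,a})\le\sum_{U\subseteq I^*}\frac{d_U}{\iota_U^2}\Big(\iota_0+\lambda\sum_{I\supseteq U}\mu(I)\Big)=\Sigma .
$$

Lemma 3 and Jensen's inequality now give $\operatorname{avg}\mathbb P[|Y_{\psi,a}|<u]\le u/\sqrt\Sigma$. Integrating the complementary probability over $0\le u\le\sqrt\Sigma$ yields $\operatorname{avg}\mathbb E|Y_{\psi,a}|\ge\sqrt\Sigma/2$. By (17) and (18),

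$$
\mathbb E\,\mathcal R_T(0)\ge\frac T4\sqrt\Sigma\ge\frac1{10}\sqrt{(A-1)dT}. \tag{19}
$$

**Step 5: switches.** For general $S$, run independent copies of this environment on $S+1$ blocks of length $T'=\lfloor T/(S+1)\rfloor\ge1000Ad^3$. Give all actions the same constant reward in any remaining rounds. Within a block, the earlier history acts only as private randomness for the agent, so (19) applies. The comparator may change policy between blocks. Since $(S+1)T'\ge0.999T$ and $A-1\ge A/2$,

$$
\mathbb E\,\mathcal R_T(S)\ge\frac{S+1}{10}\sqrt{(A-1)dT'}\ge\frac1{15}\sqrt{Ad(S+1)T}.\qquad∎
$$

## References

[1] S. Ghoorchian, E. Kortukov, and S. Maghsudi, "Online learning with costly features in non-stationary environments," arXiv:2307.09388, 2023.

[2] O. Atan and M. van der Schaar, "Data-driven online decision making with costly information acquisition," arXiv:1602.03600, 2016.

[3] N. Zolghadr, G. Bartók, R. Greiner, A. György, and C. Szepesvári, "Online learning with costly features and labels," *NeurIPS*, 2013.

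[4] T. Kozuno, P. Ménard, R. Munos, and M. Valko, "Learning in two-player zero-sum partially observable Markov games with perfect recall," *NeurIPS*, 2021.

[5] Y. Bai, C. Jin, S. Mei, and T. Yu, "Near-optimal learning of extensive-form games with imperfect information," *ICML*, 2022.

[6] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko, "Adapting to game trees in zero-sum imperfect information games," *ICML*, 2023.

[7] S. Pasteris, R. Savani, and T. Turocy, "Tracking the best strategy in an extensive-form game," arXiv:2608.09501, 2026.

[8] S. Bubeck, N. Cesa-Bianchi, and S. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," *COLT*, 2012.

[9] V. Dani, T. Hayes, and S. Kakade, "The price of bandit information for online optimization," *NeurIPS*, 2007.

[10] G. Neu and J. Olkhovskaya, "Efficient and robust algorithms for adversarial linear contextual bandits," *COLT*, 2020.

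[11] H. Liu, C.-Y. Wei, and J. Zimmert, "Bypassing the simulator: Near-optimal adversarial linear contextual bandits," *NeurIPS*, 2023.

[12] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[13] T. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," *NeurIPS*, 2021.

[14] J. Zimmert and T. Lattimore, "Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits," *COLT*, 2022.

[15] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

[16] Y. T. Lee and A. Sidford, "Solving linear programs with $\sqrt{\text{rank}}$ linear system solves," arXiv:1910.08033, 2019.

[17] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang, "Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs," *NeurIPS*, 2020.

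[18] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NeurIPS*, 2015.

[19] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[21] B. von Stengel, "Efficient computation of behavior strategies," *Games and Economic Behavior*, vol. 14, 1996.
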